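\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\uh}{\mathord{\upharpoonright}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The growth of $QK$ and relative randomness]{The growth of prefix-free quantum Kolmogorov complexity and relative randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the oracles $A$ for which quantum Martin-L\"of randomness relative to $A$ can be read off from the growth of Bhojraj's complexity $QK^{\epsilon}$ on initial segments. Growth is compared up to additive constants and arbitrarily small changes in $\epsilon$. The oracles turn out to be exactly those relative to which the halting problem is $K$-trivial.

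For each such $A$ there is a set of lengths $L$ such that a state is random relative to $A$ if and only if, for every $\epsilon$, its complexity comes within a constant of the maximum $n+K(n)$ at infinitely many $n\in L$. For the halting problem one may take $L=\N$. This extends Miller's characterization of $2$-randomness to all quantum states. For every other $A$ we construct two pure states with the same growth of which exactly one is random relative to $A$.

In particular, the growth of $QK$, in this sense, determines quantum $k$-randomness for every $k\geq 2$ but not for $k=1$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Overview}

The function $n\mapsto K(X\uh n)$ carries a great deal of information about an infinite bitstring $X$. By the Levin--Schnorr theorem, it determines whether $X$ is Martin-L\"of random. Miller and Yu \cite{MY} showed that it also determines, for each $k$, whether $X$ is $k$-random, that is, Martin-L\"of random relative to $\emptyset^{(k-1)}$. For $k=2$, Miller \cite{Miller} found a simple criterion:
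\[X\text{ is $2$-random}\iff \exists c\,\exists^{\infty}n\ [K(X\uh n)\geq n+K(n)-c].\]
We call a criterion of this form, possibly with $n$ confined to a fixed set, a \emph{Miller type} characterization.

Nies and Scholz \cite{NS} defined Martin-L\"of randomness for infinite sequences of qubits, called \emph{states}. Bhojraj \cite{B} introduced $QK^{\epsilon}$, a version of $K$ for density matrices, and used it to characterize weak Solovay randomness. He also proved that $n+K(n)$ is, up to a constant, the largest value of $QK^\epsilon$ on $n$ qubits, and that the tracial state attains it at every length.

We ask how much the function $(\epsilon,n)\mapsto QK^{\epsilon}(\rho_n)$ knows about a state $\rho$. Specifically, \emph{for which oracles $A$ does its growth determine whether $\rho$ is quantum Martin-L\"of random relative to $A$?} The definition of $QK$ involves no oracle, so one might expect weak oracles to be the easy case. The opposite is true.

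The paper is arranged as follows.

Section \ref{sec:qk} recalls $QK$ and says when two states have the same growth (Definition \ref{def:red}). We ignore additive constants and arbitrarily small changes in $\epsilon$. The Chaitin and Levin--Schnorr type conditions on $QK$ in \cite{B}, which quantify over all $\epsilon$, depend only on the growth in this sense.

Section \ref{sec:rand} recalls quantum randomness and proves a zero--one law for pure states (Theorem \ref{thm:01}).

Section \ref{sec:main} answers the question. Theorem \ref{thm:miller} gives a Miller type characterization of quantum randomness relative to any $A\geq_T\emptyset'$. Its simplest case is Corollary \ref{cor:two}: for every state $\rho$,
\[\rho\text{ is quantum $2$-random}\iff\forall\epsilon\,\exists c\,\exists^{\infty}n\ [QK^{\epsilon}(\rho_n)\geq n+K(n)-c].\]
Theorem \ref{thm:pair} goes in the other direction. If $\emptyset'$ is not $K$-trivial relative to $A$, then there are two pure states with the same growth, exactly one of which is random relative to $A$. Together with a theorem of Nies, these give our main result, Theorem \ref{thm:main}: the growth of $QK$ determines randomness relative to $A$ if and only if
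\[\exists c\,\forall s\ [K^{A}(\emptyset'\uh s)\leq K^{A}(s)+c].\]
This fails for $A=\emptyset$. So quantum Martin-L\"of randomness itself has no characterization by the growth of $QK$, a possibility raised at the end of \cite{B}.

The closest earlier results that we know of are commutative. Besides \cite{Miller,MY}, there is Bauwens's short proof and quantitative form of Miller's theorem \cite{Bau}. Nies and Stephan \cite{NSt} showed that a measure whose average initial segment complexity is infinitely often maximal is concentrated on the Martin-L\"of random bitstrings. These arguments work with individual bitstrings, whereas a general state has no underlying points and the projections that compress it at different lengths need not commute. Our replacement is an effective form (Theorem \ref{thm:max}) of Cuculescu's maximal inequality for matrix valued martingales \cite{Cuc}. We apply it at a random point at which an effectively closed set has lower density zero. The link between such points and the halting problem is due to Bienvenu, H\"olzl, Miller and Nies \cite{BHMN}. The two states in Theorem \ref{thm:pair} differ by flipping a fixed set of qubits. That idea comes from Kuyper and Miller \cite{KM}, who showed that symmetric difference with a set preserves Martin-L\"of randomness exactly when the set is $K$-trivial.

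\section{The Growth of QK}
\label{sec:qk}

We use the basic theory of prefix-free complexity and Martin-L\"of randomness as in \cite{Nbook}. Logarithms are in base $2$, and $\leq^{+}$ is inequality up to an additive constant. The letters $\epsilon,\epsilon'$ range over $(0,1)$. For a string $x$, the set of infinite bitstrings extending $x$ is $[x]$. Integrals over $2^{\N}$ are with respect to the uniform measure.

Let $M_n$ be the algebra of $2^n\times2^n$ matrices, acting on the qubits $0,\dots,n-1$. We identify $a\in M_n$ with $a\otimes I\in M_{n+1}$ and put $M=\bigcup_nM_n$. A \emph{state} is a sequence $\rho=(\rho_n)_n$ of density matrices $\rho_n\in M_n$, each obtained from the next by tracing out the last qubit. Equivalently, it is a positive linear functional on $M$ with $\rho(1)=1$, where $\rho(a)=\Tr(\rho_na)$ for $a\in M_n$. The \emph{tracial state} is given by $\tau(a)=2^{-n}\Tr(a)$. A state is \emph{pure} if it is not a proper convex combination of two different states. The matrices $\rho_n$ of a pure state need not have rank one.

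A matrix is \emph{special} if its entries are algebraic. Special matrices are finite objects, and the following can be computed exactly: the spectral projections of a special Hermitian matrix, an algebraic orthonormal basis for the range of a special projection, and the join $p\vee q$ of two special projections (the projection onto the sum of their ranges). Note that $\tau(p\vee q)\leq\tau(p)+\tau(q)$. We write $p^{\perp}=1-p$.

Let $\mathcal F_n$ be the collection of nonempty orthonormal sets of algebraic vectors in $\mathbb C^{2^n}$. For $F\in\mathcal F_n$, let $P_F$ be the projection onto the span of $F$. Thus $\log|F|=n+\log\tau(P_F)$.

\begin{defn}[\cite{B}]
$QK^{\epsilon}(\rho_n)=\min\{K(F)+\log|F| : F\in\mathcal F_n,\ \rho(P_F)>\epsilon\}$.
\end{defn}

By \cite[Theorem 2.7]{B}, $QK^{\epsilon}(\rho_n)\leq^{+}n+K(n)$. We measure the distance from this bound by the \emph{deficiency}
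\[d^{\epsilon}_n(\rho)=n+K(n)-QK^{\epsilon}(\rho_n).\]
Since $F\in\mathcal F_n$ determines $n$, we have $K(n)\leq^{+}K(F)$, and so
\begin{equation}\label{eq:upper}
d^{\epsilon}_n(\rho)\leq^{+}\max\{-\log\tau(p): p\in M_n\text{ a special projection},\ \rho(p)>\epsilon\}.
\end{equation}
Conversely, let $p\in M_n$ be a special projection with $\rho(p)>\epsilon$. Computing a basis of its range gives
\begin{equation}\label{eq:lower}
d^{\epsilon}_n(\rho)\geq^{+}-\log\tau(p)-\big(K(p,n)-K(n)\big).
\end{equation}
The constants in \eqref{eq:upper} and \eqref{eq:lower} are absolute.

\begin{defn}\label{def:red}
Write $\rho\leq_{QK}\rho'$ if for all $\epsilon<\epsilon'$ there is a $c$ such that
\[\forall n\ [QK^{\epsilon}(\rho_n)\leq QK^{\epsilon'}(\rho'_n)+c].\]
The states $\rho$ and $\rho'$ \emph{have the same growth}, written $\rho\equiv_{QK}\rho'$, if $\rho\leq_{QK}\rho'$ and $\rho'\leq_{QK}\rho$.
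\end{defn}

The relation $\leq_{QK}$ is a preorder, as $QK^{\epsilon}$ is nondecreasing in $\epsilon$. By \cite[Theorem 2.2]{B}, its restriction to bitstrings is the usual $K$-reducibility.

\begin{remark}
Demanding maximal complexity at \emph{all} lengths gives a condition with no algorithmic content. Namely, $\sup_nd^{\epsilon}_n(\rho)<\infty$ for every $\epsilon$ if and only if $\rho(p)\to0$ as $\tau(p)\to0$, where $p$ ranges over the special projections. One direction is \eqref{eq:upper}. For the other, apply \eqref{eq:lower} with a large $n$ that encodes $p$.
\end{remark}

\section{Quantum randomness relative to an oracle}
\label{sec:rand}

The following definitions are those of \cite{NS}, relativized to an oracle $A\subseteq\N$.

\begin{defn}
A \emph{q-$\Sigma^0_1(A)$ set} is an $A$-computable sequence $G=(p_t)_t$ of special projections with $0=p_0\leq p_1\leq\cdots$. For a state $\rho$, put $\rho(G)=\sup_t\rho(p_t)$. An \emph{$A$-test} is a sequence $(G_m)_m$ of uniformly q-$\Sigma^0_1(A)$ sets with $\tau(G_m)\leq2^{-m}$.
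\end{defn}

In \cite{NS} it is also required that $p_t\in M_t$. This can always be arranged by repeating terms. The \emph{join} of an $A$-c.e.\ family of special projections is the q-$\Sigma^0_1(A)$ set whose $t$-th term is the join of the members enumerated before stage $t$. A classical $\Sigma^0_1(A)$ class may be regarded as a q-$\Sigma^0_1(A)$ set with diagonal terms.

\begin{defn}
Let $\theta^A(\rho)$ be the supremum of $\inf_m\rho(G_m)$ over all $A$-tests $(G_m)_m$. The state $\rho$ is \emph{$A$-random} if $\theta^A(\rho)=0$. It is \emph{quantum $k$-random} if it is $\emptyset^{(k-1)}$-random.
\end{defn}

Thus quantum $1$-randomness is quantum Martin-L\"of randomness. We use the analogue of the classical universal test built from compressible strings. Let $T^A_m$ be the join of all nonzero special projections $q$ such that
\[K^A(q)+\log\tau(q)\leq-m.\]
Then $\tau(T^A_m)\leq\sum_q2^{-m-K^A(q)}\leq2^{-m}$, so $(T^A_m)_m$ is an $A$-test.

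\begin{lem}\label{lem:univ}
For every state $\rho$, $\theta^A(\rho)=\inf_m\rho(T^A_m)$. Consequently, if $K^A$ and $K^B$ differ by at most a constant, then $\theta^A=\theta^B$.
\end{lem}

\begin{proof}
Let $(G_m)_m$ be an $A$-test with $G_m=(p_{m,t})_t$. For all $l$ and $t$, give the projection $q=p_{2l,t+1}-p_{2l,t}$ the weight $2^l\tau(q)$. The total weight is at most $\sum_l2^{-l}$. By the coding theorem there is a $b$ such that $K^A(q)+\log\tau(q)\leq b-l$ for all these $q$ that are nonzero. For $l=m+b$, every term of $G_{2l}$ therefore lies below a term of $T^A_m$, and so $\rho(G_{2l})\leq\rho(T^A_m)$. This proves the first claim. If $K^A\leq K^B+c$, then $\rho(T^B_{m+c})\leq\rho(T^A_m)$, and the second claim follows by symmetry.
\end{proof}

The next theorem will take the place of Kolmogorov's zero--one law. The idea is to enlarge a test so that it ignores the first few qubits, and then to use the clustering property of pure states, which is familiar from \cite{Powers}.

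\begin{thm}\label{thm:01}
If $\rho$ is pure, then $\theta^A(\rho)\in\{0,1\}$ for every $A$.
\end{thm}

\begin{proof}
Suppose that $(G_m)_m$ is an $A$-test, $G_m=(p_{m,t})_t$, and $\rho(G_m)>\epsilon$ for all $m$. Put
\[\tilde p_{l,t}=\bigvee_uu\,p_{3l,t}\,u^{*},\]
where $u$ ranges over the $4^l$ tensor products of Pauli matrices on the first $l$ qubits. These $u$ form a group up to phases and span $M_l$, so $\tilde p_{l,t}$ commutes with $M_l$. Also $\tilde p_{l,t}$ is increasing in $t$, and $\tau(\tilde p_{l,t})\leq2^{-l}$. Let $H_m$ be the join of the $\tilde p_{l,t}$ with $l>m$. Then $(H_m)_m$ is an $A$-test. We show that $\rho(H_m)=1$ for all $m$.

For each $l$ choose $t$ so that $q_l=\tilde p_{l,t}$ satisfies $\rho(q_l)>\epsilon$. We claim that
\begin{equation}\label{eq:cluster}
\lim_l\big(\rho(aq_l)-\rho(a)\rho(q_l)\big)=0\qquad(a\in M).
\end{equation}
Any subsequence of the functionals $a\mapsto\rho(aq_l)$ has a further subsequence converging pointwise to a functional $\phi$. If $a\geq0$, then $0\leq aq_l\leq a$ for large $l$. Hence $0\leq\phi\leq\rho$, and purity gives $\phi=\phi(1)\rho$. This proves \eqref{eq:cluster}.

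Fix $m$ and let $e_0=1$. Given a projection $e_j\in M$, use \eqref{eq:cluster} to choose $l>m$ with $e_j\in M_l$ and $\rho(e_jq_l)\geq\frac\epsilon2\rho(e_j)$. Then $e_{j+1}=e_jq_l^{\perp}$ is a projection. By induction, $\rho(e_j)\leq(1-\epsilon/2)^j$, and $e_j^{\perp}$ is a join of finitely many $q_l$ with $l>m$. So $\rho(H_m)=1$.
\end{proof}

\section{Relating the growth of QK to relative randomness}
\label{sec:main}

\subsection{An effective maximal inequality}

Let $f:2^{\N}\to M$ be a \emph{step function}, that is, a function depending on finitely many bits. Write $f[z]=2^{|z|}\int_{[z]}f$ for its average over $[z]$. We want a small q-$\Sigma^0_1(X)$ set which nearly dominates all averages along $X$, even when $f$ is only approximated from below.

\begin{thm}\label{thm:max}
Let $(f_t)_t$ be a computable sequence of step functions with special values, such that $0\leq f_t\leq f_{t+1}\leq1$ and $\int\tau(f_t)\leq\eta$ for all $t$. Let $\delta>0$ be rational. For every $X\in2^{\N}$ there is a q-$\Sigma^0_1(X)$ set $G^X$, obtained uniformly from $X$, $\delta$ and an index for $(f_t)_t$, such that
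\begin{enumerate}
\item $\rho(f_t[z])\leq\big(\sqrt{\rho(G^X)}+2\delta\big)^2$ for all states $\rho$, all $t$ and all $z\prec X$;
\item $\int\tau(G^X)\,dX\leq\eta\,\delta^{-4}$.
\end{enumerate}
\end{thm}

We need two lemmas. The second is Cuculescu's inequality, whose proof we include.

\begin{lem}\label{lem:corner}
Let $a\in M$ with $0\leq a\leq1$, and let $e\in M$ be a projection with $e^{\perp}ae^{\perp}\leq\delta^2$. Then $\sqrt{\rho(a)}\leq\sqrt{\rho(e)}+\delta$ for every state $\rho$.
\end{lem}

\begin{proof}
Apply the triangle inequality for the seminorm $x\mapsto\rho(x^*x)^{1/2}$ to $a^{1/2}=a^{1/2}e+a^{1/2}e^{\perp}$, and use $eae\leq e$.
\end{proof}

\begin{lem}[\cite{Cuc}]\label{lem:cuc}
Let $f\geq0$ be a step function depending on the first $j$ bits, and let $\lambda>0$. There are projections $e_y\in M$, for $y\in\{0,1\}^j$, such that $e_y^{\perp}f[z]e_y^{\perp}\leq\lambda$ whenever $z\preceq y$, and
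\[2^{-j}\sum_y\tau(e_y)\leq\lambda^{-1}\int\tau(f).\]
\end{lem}

\begin{proof}
By recursion on $|z|\leq j$, put $g_z=1-\sum_{z'}q_{z'}$, where $z'$ ranges over the proper prefixes of $z$, and let $q_z\leq g_z$ be the spectral projection of $g_zf[z]g_z$ for $(\lambda,\infty)$. Put $e_y=\sum_{z\preceq y}q_z$. If $z\preceq y$, then $e_y^{\perp}\leq g_z-q_z$, which gives the first claim. Next, $\lambda\tau(q_z)\leq\tau(q_zf[z])$, and $f[z]$ is the average of the $f[y]$ with $y\succeq z$. Therefore
\[\lambda\,2^{-j}\sum_y\tau(e_y)\leq\sum_z2^{-|z|}\tau(q_zf[z])=2^{-j}\sum_y\tau(e_yf[y])\leq\int\tau(f).\qedhere\]
\end{proof}

The projections $e_y$ need not increase when $f$ does, so we cannot use them as the terms of $G^X$. Instead we build $G^X$ greedily and use the $e_y$ only to bound its size. Related greedy constructions appear in \cite{Bqar} and in online principal component analysis \cite{KL}.

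\begin{proof}[Proof of Theorem \ref{thm:max}]
Fix a computable list $(t_s,j_s)_s$ of all pairs of natural numbers. Given $X$, put $a_s=f_{t_s}[X\uh j_s]$ and $p_0=0$. Let $q_s\leq p_s^{\perp}$ be the spectral projection of $p_s^{\perp}a_sp_s^{\perp}$ for $(4\delta^2,\infty)$, and let $p_{s+1}=p_s+q_s$. Put $G^X=(p_s)_s$. Since $p_{s+1}^{\perp}a_sp_{s+1}^{\perp}\leq4\delta^2$, Lemma \ref{lem:corner} gives (1).

For (2), fix $N$. Choose $t\geq\max_{s<N}t_s$, and then $j\geq\max_{s<N}j_s$ such that $f_t$ depends on the first $j$ bits. Apply Lemma \ref{lem:cuc} to $f_t$ with $\lambda=\delta^2$, and put $e=e_{X\uh j}$. For $s<N$ we have $a_s\leq f_t[X\uh j_s]$, and so $e^{\perp}a_se^{\perp}\leq\delta^2$. If $q_s\neq0$, then the state $\phi(a)=\tau(q_sa)/\tau(q_s)$ satisfies $\phi(a_s)\geq4\delta^2$. Lemma \ref{lem:corner} then gives $\phi(e)\geq\delta^2$. Thus $\delta^2\tau(q_s)\leq\tau(q_se)$ for every $s<N$. Summing over $s$,
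\[\delta^2\tau(p_N)\leq\tau(p_Ne)\leq\tau(e_{X\uh j}).\]
The integral of the right side is at most $\eta\delta^{-2}$. Now let $N\to\infty$.
\end{proof}

\subsection{A Miller type result}

Along a suitable set of lengths, the deficiency recovers the number $\theta^A(\rho)$ exactly.

\begin{thm}\label{thm:miller}
Let $A\geq_T\emptyset'$. There is an infinite set $L\subseteq\N$ such that the following hold for every state $\rho$.
\begin{enumerate}
\item If $\epsilon<\theta^A(\rho)$, then $\lim_{n\in L}d^{\epsilon}_n(\rho)=\infty$.
\item If $\epsilon>\theta^A(\rho)$, then $\liminf_{n\in L}d^{\epsilon}_n(\rho)<\infty$.
\item If $\rho$ is $A$-random, then there is a single infinite set $L'\subseteq L$ such that $\sup_{n\in L'}d^{\epsilon}_n(\rho)<\infty$ for every $\epsilon$.
\end{enumerate}
For $A=\emptyset'$ one may take $L=\N$.
\end{thm}

The lengths in $L$ will encode strings that converge to a random bitstring $Z$, which in turn encodes $A$. A long length then knows enough about $A$ to imitate an $A$-test, and this gives (1). The encoded strings will also nearly fill infinitely many neighborhoods of $Z$. Averages over lengths then become averages along $Z$, and Theorem \ref{thm:max} gives (2) and (3).

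Fix a nonempty $\Pi^0_1$ class $\mathcal P$ of Martin-L\"of random bitstrings, and a c.e.\ prefix-free set $S$ of strings that generates its complement. The coding in the next lemma is in the style of Friedberg and Ku\v cera.

\begin{lem}\label{lem:Z}
Let $A\geq_T\emptyset'$. There are $Z\in\mathcal P$, prefixes $z_1\prec z_2\prec\cdots$ of $Z$, and finite sets $S_r\subseteq S$ of extensions of $z_r$, such that $Z\oplus\emptyset'\equiv_TA$ and
\begin{equation}\label{eq:fill}
\sum_{x\in S_r}2^{|z_r|-|x|}\geq1-2^{-r}\qquad(r\geq1).
\end{equation}
\end{lem}

\begin{proof}
Call a string $y$ \emph{extendible} if $[y]$ meets $\mathcal P$. This is decidable in $\emptyset'$. Let $y_0$ be empty. Given an extendible $y_{r-1}$, let $X$ be the leftmost member of $\mathcal P\cap[y_{r-1}]$. Since $X$ is random, there is a shortest $z_r\succeq y_{r-1}$ with $z_r1^r\prec X$. Since $X$ is leftmost, $\mathcal P\cap[z_r]\subseteq[z_r1^r]$. The class $\mathcal P$ has no isolated points, as these would be computable. So there is a shortest $v\succeq z_r$ such that $v0$ and $v1$ are both extendible. Let $y_r$ be $v$ followed by the bit $A(r-1)$.

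Put $Z=\bigcup_ry_r\in\mathcal P$. The construction is computable in $A$. It can also be retraced from $Z\oplus\emptyset'$, which recovers $A$.

The compact set $[z_r]\setminus[z_r1^r]$ misses $\mathcal P$. Let $S_r\subseteq S$ be a minimal finite set whose cylinders cover it. Each $x\in S_r$ is comparable with $z_r$. It is not a prefix of $z_r$, because $z_r$ is extendible. So it extends $z_r$, and \eqref{eq:fill} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:miller}]
Let $\ell(x)$ be the number with binary expansion $1x$. With the notation of Lemma \ref{lem:Z}, put
\[L=\{\ell(x):x\in S_r\text{ for some }r\}.\]

(1) Let $(G_m)_m$ be an $A$-test with $\rho(G_m)>\epsilon$ for all $m$. Write $G_m=(p_{m,t})_t$, and fix a Turing functional $\Phi$ with $\Phi^{Z\oplus\emptyset'}(m,t)=p_{m,t}$. Let $\emptyset'_n$ be the part of $\emptyset'$ enumerated in $n$ steps.

Given $m$ and $n=\ell(x)$, run $\Phi$ with oracle $x0^{\infty}\oplus\emptyset'_n$ for $n$ steps on each of the inputs $(m,0),\dots,(m,n)$. Take the longest initial run of outputs that is an increasing sequence of special projections $p\in M_n$ with $\tau(p)\leq2^{-m}$. Let $R_{m,n}$ be its last term, or $0$ if the run is empty. Then $R_{m,n}$ is computable from $m$ and $n$ with no oracle.

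Fix $m$, and choose $t$ with $\rho(p_{m,t})>\epsilon$. Each $S_r$ is finite and consists of extensions of $z_r$. So the oracles used above converge to $Z\oplus\emptyset'$ as $n\to\infty$ in $L$. Hence $R_{m,n}\geq p_{m,t}$ for almost all $n\in L$. For these $n$, \eqref{eq:lower} gives $d^{\epsilon}_n(\rho)\geq^{+}m-K(m)$. As $m$ was arbitrary, (1) follows.

If $A=\emptyset'$, we may choose $\Phi$ so that it never consults $Z$. Then (1) holds along all of $\N$. Statements (2) and (3) remain true when $L$ is enlarged, so the last sentence of the theorem will follow once they are proved.

(2) Let $W_{n,m}$ be the join of the finitely many $P_F$ with $F\in\mathcal F_n$ and
\[K(F)+\log\tau(P_F)\leq K(n)-6m.\]
By the definition of $QK$,
\begin{equation}\label{eq:W}
\rho(W_{n,m})\leq\epsilon\ \Longrightarrow\ d^{\epsilon}_n(\rho)<6m.
\end{equation}
Since $S$ is c.e.\ and prefix-free, there is a $b$ with $K(\ell(x))\leq|x|+b$ for all $x\in S$. For $x\in S$, let $U_{x,m}$ be the join of the finitely many $P_F$ with $F\in\mathcal F_{\ell(x)}$ and
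\[K(F)+\log\tau(P_F)\leq|x|+b-6m.\]
Then $U_{x,m}\geq W_{\ell(x),m}$, and the condition on $F$ is now c.e. Each $F$ belongs to $\mathcal F_{\ell(x)}$ for at most one $x$, so
\[\sum_{x\in S}2^{-|x|}\tau(U_{x,m})\leq2^{b-6m}\sum_F2^{-K(F)}\leq2^{b-6m}.\]

Define step functions $f_{m,t}$ as follows. If $X$ extends a string $x$ enumerated into $S$ by stage $t$, let $f_{m,t}(X)$ be the join of the $P_F$ enumerated into $U_{x,m}$ by stage $t$. Otherwise let $f_{m,t}(X)=0$. Apply Theorem \ref{thm:max} to $(f_{m,t})_t$ with $\eta=2^{b-6m}$ and $\delta=2^{-m-1}$. We obtain sets $G^X_m$, uniformly in $m$, with
\[\int\tau(G^X_m)\,dX\leq2^{b+4-2m}.\]
The classes $\{X:\tau(G^X_m)>2^{-m}\}$ are uniformly $\Sigma^0_1$ and have measure at most $2^{b+4-m}$. Being Martin-L\"of random, $Z$ lies in only finitely many of them. Since $Z\leq_TA$, the sequence $(G^Z_{m+j})_m$ is an $A$-test for every sufficiently large $j$. So the numbers
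\[\gamma_m=\Big(\sqrt{\rho(G^Z_m)}+2^{-m}\Big)^2\]
satisfy $\liminf_m\gamma_m\leq\theta^A(\rho)$. Theorem \ref{thm:max}(1), with $z=z_r$ and $t$ large, gives
\begin{equation}\label{eq:key}
\sum_{x\in S_r}2^{|z_r|-|x|}\,\rho(W_{\ell(x),m})\leq\gamma_m\qquad\text{for all $r$ and $m$.}
\end{equation}

Now let $\epsilon>\theta^A(\rho)$, and fix $m$ with $\gamma_m<\epsilon$. By \eqref{eq:fill} and \eqref{eq:key}, for every large $r$ there is an $x\in S_r$ with $\rho(W_{\ell(x),m})\leq\epsilon$. By \eqref{eq:W}, $d^{\epsilon}_{\ell(x)}(\rho)<6m$. These lengths tend to infinity with $r$, which proves (2).

(3) If $\theta^A(\rho)=0$, choose $m_i$ with $\gamma_{m_i}\leq4^{-i-1}$ for each $i\geq1$. Multiply \eqref{eq:key} for $m=m_i$ by $2^i$ and sum over $i$. The right side is at most $1/4$. By \eqref{eq:fill}, each $S_r$ therefore contains an $x_r$ with $\sum_i2^i\rho(W_{\ell(x_r),m_i})\leq1$. By \eqref{eq:W}, $d^{\epsilon}_{\ell(x_r)}(\rho)<6m_i$ for all $r$ whenever $2^{-i}\leq\epsilon$. Take $L'=\{\ell(x_r):r\geq1\}$.
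\end{proof}

\begin{cor}\label{cor:two}
A state $\rho$ is quantum $2$-random if and only if
\[\forall\epsilon\,\exists c\,\exists^{\infty}n\ [QK^{\epsilon}(\rho_n)\geq n+K(n)-c].\]
If $\rho$ is pure, it is enough to check this for any one value of $\epsilon$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:miller} with $A=\emptyset'$, and Theorem \ref{thm:01}.
\end{proof}

\subsection{Pure states that QK does not separate}

Recall that $\emptyset'$ is \emph{$K$-trivial relative to $A$} if $K^A(\emptyset'\uh s)\leq^{+}K^A(s)$ for all $s$.

\begin{thm}\label{thm:pair}
Suppose that $\emptyset'$ is not $K$-trivial relative to $A$. Let $h:\N\to\N$ be any nondecreasing unbounded function. There are pure states $\mu$ and $\nu$ such that
\begin{enumerate}
\item $\theta^A(\nu)=0$ and $\theta^A(\mu)=1$;
\item $\mu\equiv_{QK}\nu$;
\item for each $\epsilon$, $d^{\epsilon}_n(\mu)\leq^{+}h(n)$ and $d^{\epsilon}_n(\nu)\leq^{+}h(n)$, with a constant depending on $\epsilon$.
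\end{enumerate}
\end{thm}

The state $\mu$ will be all zero on the $r$-th of a sparse sequence of blocks with probability at least $1/r$. Since $\sum1/r$ diverges, a test detects this. Flipping the qubits in a c.e.\ set $D$ hides the zeros from $A$ and gives $\nu$. A machine that is given the length $n$ can enumerate enough of $D$ to undo the flips on all blocks but the last. Since $1/r\to0$, the last block costs only a small change in $\epsilon$. The odd positions are reserved for making the states pure.

Partition the even numbers computably into consecutive finite blocks $J_0,J_1,\dots$. Each block is computably assigned a \emph{type} $(s,k)$ with $s,k\geq1$, in such a way that there are exactly $2^s$ blocks of type $(s,k)$, each of size $s+k$. Let $D\in2^{\N}$ be zero on the odd numbers and equal to $(\emptyset'\uh s)0^k$ on each block of type $(s,k)$. Define $D_n$ in the same way from $\emptyset'_n$.

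Call a block of type $(s,k)$ \emph{good} if $k\geq K^A(s)$. The set of good blocks is $A$-c.e., and
\begin{equation}\label{eq:good}
\sum_{J_i\text{ good}}2^{-|J_i|}\leq\sum_s\sum_{k\geq K^A(s)}2^{-k}\leq2.
\end{equation}

Let $T=T^A_2=(p_t)_t$, so that $\tau(T)\leq1/4$. Call a state $\phi$ \emph{finitary of length $N$} if $\phi_N$ is special and $\phi$ is the product of $\phi_N$ with the tracial state on the remaining qubits. We isolate two ways to modify such a state while keeping its value on $T$ small.

Let $\phi$ be finitary of length $N$. For a block $J_i$ with $\min J_i\geq N$ and a string $y$ of length $|J_i|$, let $\phi\langle i,y\rangle$ be obtained from $\phi$ by replacing the tracial state on $J_i$ with $|y\rangle\langle y|$.

\begin{lem}\label{lem:block}
Suppose that $\emptyset'$ is not $K$-trivial relative to $A$. If $\phi$ is finitary and $\phi(T)<1/2$, then $\phi\langle i,D\uh J_i\rangle(T)<1/2$ for infinitely many good blocks $J_i$.
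\end{lem}

\begin{proof}
Let $N$ be the length of $\phi$. We consider only blocks with $\min J_i\geq N$. Let $X$ be a uniformly distributed assignment of bits to the positions $\geq N$, and let $g(X)\in[0,1]$ be the value on $T$ of the state $\phi_N\otimes|X\rangle\langle X|$. By monotone convergence,
\[\mathbb E g=\phi(T),\qquad\mathbb E[g\mid X\uh J_i=y]=\phi\langle i,y\rangle(T).\]
The spaces of mean zero functions of $X\uh J_i$ are pairwise orthogonal. So Bessel's inequality gives
\[\sum_i\sum_y2^{-|J_i|}\big(\phi\langle i,y\rangle(T)-\phi(T)\big)^2\leq1.\]
Fix a rational $\alpha$ with $\phi(T)<\alpha<1/2$. The set $V=\{(i,y):\phi\langle i,y\rangle(T)>\alpha\}$ is $A$-c.e., and by the last inequality $\sum_{(i,y)\in V}2^{-|J_i|}<\infty$.

For a string $x$, let $w(x)$ be the sum of $2^{-|J_i|}$ over those $i$ such that, for some $k$, the block $J_i$ has type $(|x|,k)$ and $(i,x0^k)\in V$. Then $w$ is lower semicomputable in $A$ and $\sum_xw(x)<\infty$. By the coding theorem, $K^A(x)\leq^{+}-\log w(x)$.

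If the lemma fails, then $(i,D\uh J_i)\in V$ for almost all good blocks. So for all large $s$, each of the $2^s$ blocks of type $(s,K^A(s))$ contributes $2^{-s-K^A(s)}$ to $w(\emptyset'\uh s)$. This gives $K^A(\emptyset'\uh s)\leq^{+}K^A(s)$, contrary to the hypothesis.
\end{proof}

Again let $\phi$ be finitary of length $N$. For a set $C$ of $N$ positions, all $\geq N$, define a finitary state $\phi^C$ as follows. On the qubits $[0,N)\cup C$ it is the pure state given by the algebraic unit vector
\[\sum_{x\in\{0,1\}^N}\phi_N^{1/2}|x\rangle\otimes|x\rangle,\]
and $\phi^C$ is the product of this with the tracial state on all other qubits. Note that $\phi^C$ agrees with $\phi$ on $M_{\min C}$, and that $\phi^C\leq4^N\tau$.

\begin{lem}\label{lem:purify}
If $\phi(T)<1/2$, then $\phi^C(T)<1/2$ whenever $\min C$ is large enough.
\end{lem}

\begin{proof}
Choose $t$ with $\phi(T)+4^N(\tau(T)-\tau(p_t))<1/2$. If $p_t\in M_{\min C}$, then for all $t'\geq t$,
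\[\phi^C(p_{t'})=\phi(p_t)+\phi^C(p_{t'}-p_t)\leq\phi(T)+4^N(\tau(T)-\tau(p_t)).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
We build finitary states $\phi^r$ of lengths $N_r$ with $\phi^r(T)<1/2$. The construction need not be effective. Start with $\phi^0=\tau$ and $N_0=1$. At stage $r\geq1$, put $N=N_{r-1}$ and do the following.
\begin{itemize}
\item Choose $n_r>N$ such that $D_n\uh N=D\uh N$ and $h(n)\geq2N$ for all $n\geq n_r$.
\item By Lemma \ref{lem:purify}, choose a set $C_r$ of $N$ odd positions, all $\geq n_r$, such that $\psi^r=(\phi^{r-1})^{C_r}$ satisfies $\psi^r(T)<1/2$.
\item By Lemma \ref{lem:block}, choose a good block $J_{i_r}$ beyond $\max C_r$ such that $\chi^r=\psi^r\langle i_r,D\uh J_{i_r}\rangle$ satisfies $\chi^r(T)<1/2$.
\item Put $\phi^r=(1-\frac1r)\psi^r+\frac1r\chi^r$ and $N_r=1+\max J_{i_r}$.
\end{itemize}
The states $\phi^{r+1}$ and $\phi^r$ agree on $M_{n_{r+1}}$. So there is a state $\nu$ that agrees with $\phi^r$ on $M_{n_{r+1}}$ for every $r$. Let $u_n\in M_n$ be the unitary that flips the qubits $j<n$ with $D(j)=1$. Define the state $\mu$ by $\mu_n=u_n\nu_nu_n$.

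On the qubits $[0,N_{r-1})\cup C_r$, the state $\nu$ is given by a single vector. So any state occurring in a proper convex decomposition of $\nu$ agrees with $\nu$ on these qubits. This holds for all $r$, and hence $\nu$ is pure. The same argument applies to $\mu$.

(1) For each $t$ we have $\nu(p_t)=\phi^r(p_t)<1/2$ for large $r$. By Lemma \ref{lem:univ}, $\theta^A(\nu)\leq\nu(T)\leq1/2$. Theorem \ref{thm:01} now gives $\theta^A(\nu)=0$.

Let $G_m$ be the class of bitstrings that vanish on at least $2^{m+1}$ good blocks. By \eqref{eq:good} and Markov's inequality, $(G_m)_m$ is an $A$-test. Consider the probability measure on $2^{\N}$ given by the diagonal entries of the $\mu_n$. Under it, the bits in $J_{i_r}$ are independent of all bits before $\min J_{i_r}$, and they all vanish with probability at least $1/r$. By the second Borel--Cantelli lemma, $\mu(G_m)=1$ for every $m$.

(2) Let $n_r\leq n<n_{r+1}$. Then $\nu$ agrees with $\phi^r$ on $M_n$, so
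\begin{equation}\label{eq:close}
|\nu(p)-\psi^r(p)|\leq1/r\qquad\text{for every projection }p\in M_n.
\end{equation}
Let $v_n\in M_n$ flip the qubits $j<n$ with $D_n(j)=1$. This unitary is computable from $n$. By the choice of $n_r$, the product $w=u_nv_n$ flips only even positions $\geq N_{r-1}$. The state $\psi^r$ is the product of the tracial state on these positions with a state on the others, so $\psi^r(wpw)=\psi^r(p)$. Applying \eqref{eq:close} twice,
\[|\mu(v_npv_n)-\nu(p)|=|\nu(wpw)-\nu(p)|\leq2/r.\]
The map $F\mapsto v_nF$ is an involution of $\mathcal F_n$. It preserves $|F|$, changes $K(F)$ by at most an absolute constant, and sends $P_F$ to $v_nP_Fv_n$. Hence, as soon as $2/r\leq\epsilon'-\epsilon$,
\[QK^{\epsilon}(\mu_n)\leq^{+}QK^{\epsilon'}(\nu_n)\quad\text{and}\quad QK^{\epsilon}(\nu_n)\leq^{+}QK^{\epsilon'}(\mu_n).\]
For given $\epsilon<\epsilon'$ this covers all but finitely many $n$.

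(3) Let $n$ and $r$ be as in (2). Since $\psi^r\leq4^{N_{r-1}}\tau\leq2^{h(n)}\tau$, \eqref{eq:close} gives $\nu(p)\leq2^{h(n)}\tau(p)+1/r$. The same bound holds for $\mu$, because $\tau$ is unitarily invariant. So if $r\geq2/\epsilon$ and one of $\mu(p)$, $\nu(p)$ exceeds $\epsilon$, then $\tau(p)\geq\frac\epsilon22^{-h(n)}$. Now apply \eqref{eq:upper}.
\end{proof}

\subsection{The classification}

The last ingredient is the theorem of Nies, obtained with Hirschfeldt, that every $K$-trivial set is low for $K$ (see \cite{Nlow} and \cite[Section 5.4]{Nbook}). Relativized to $A$, it says that if $K^A(X\uh s)\leq^{+}K^A(s)$ for all $s$, then $K^A$ and $K^{A\oplus X}$ differ by at most a constant.

\begin{thm}\label{thm:main}
The following are equivalent for an oracle $A$.
\begin{enumerate}
\item $\emptyset'$ is $K$-trivial relative to $A$.
\item There is an infinite set $L\subseteq\N$ such that a state $\rho$ is $A$-random if and only if
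\[\forall\epsilon\,\exists c\,\exists^{\infty}n\in L\ [QK^{\epsilon}(\rho_n)\geq n+K(n)-c].\]
\item If $\rho$ is $A$-random and $\rho\leq_{QK}\rho'$, then $\rho'$ is $A$-random.
\item If $\rho$ and $\rho'$ are pure, $\rho$ is $A$-random and $\rho\equiv_{QK}\rho'$, then $\rho'$ is $A$-random.
\end{enumerate}
\end{thm}

\begin{proof}
(1)$\Longrightarrow$(2): Let $B=A\oplus\emptyset'$. By Nies's theorem and Lemma \ref{lem:univ}, $\theta^A=\theta^B$. Apply Theorem \ref{thm:miller} to $B$.

(2)$\Longrightarrow$(3): If $\rho\leq_{QK}\rho'$, then for each $\epsilon$ there is a $c$ with $d^{\epsilon}_n(\rho')\leq d^{\epsilon/2}_n(\rho)+c$ for all $n$. So the condition in (2) passes from $\rho$ to $\rho'$.

(3)$\Longrightarrow$(4) is immediate, and (4)$\Longrightarrow$(1) follows from Theorem \ref{thm:pair}.
\end{proof}

Condition (1) holds for every $A\geq_T\emptyset'$, and also for some Turing incomplete c.e.\ sets \cite[Section 6.3]{Nbook}. It fails for $A=\emptyset$: otherwise Nies's theorem would make Chaitin's $\Omega$ $2$-random. This gives the following.

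\begin{cor}
Quantum $k$-randomness is closed upward under $\leq_{QK}$ for every $k\geq2$. Quantum $1$-randomness is not invariant under $\equiv_{QK}$, even among pure states.
\end{cor}

\begin{remark}\label{rem:omega}
The failure of upward closure for $k=1$ does not depend on the slack in $\epsilon$ allowed by Definition \ref{def:red}. The bitstring $\Omega$, viewed as a state, is quantum $1$-random \cite[Theorem 3.9]{NS}. It is not $2$-random, so $n+K(n)-K(\Omega\uh n)\to\infty$. Choose a nondecreasing unbounded $h$ that is eventually below this function. Theorem \ref{thm:pair} then gives a pure state $\mu$ which is not quantum $1$-random, although $K(\Omega\uh n)\leq^{+}QK^{\epsilon}(\mu_n)$ for every $\epsilon$.
\end{remark}

\section{Conclusion}

For bitstrings, initial segment complexity determines every level of the randomness hierarchy. For states, the growth of $QK$ determines every level except the first. Both halves of this have one source. A state can postpone its irregularities until the length alone reveals the relevant part of the halting problem. So $QK$ behaves as though it had $\emptyset'$ as an oracle, and it detects randomness relative to $A$ exactly when joining $\emptyset'$ to $A$ does not change that notion.

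Two questions remain. First, the states in Theorem \ref{thm:pair} are matched only up to an arbitrarily small change in $\epsilon$. Remark \ref{rem:omega} removes this slack from the failure of upward closure, but we do not know whether $QK^{\epsilon}(\mu_n)-QK^{\epsilon}(\nu_n)$ can be kept bounded for each fixed $\epsilon$. Second, it would be interesting to find the analogue of Theorem \ref{thm:main} for quantum Schnorr randomness and the complexities $QK_C$ of \cite{B}.

\end{document}
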